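\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{nosep,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ab}{\bar a}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Exact Approximation Thresholds for\\ Prefix-Cache Timeouts with Orphan Cleanup}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Prefix-Certificate Retention (PCR) fits static timeouts to a prefix-cache trace
exactly, maximizing usable hits minus priced storage time with one minimum cut.
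Its store keeps a block after an ancestor has expired. We determine how much of
this guarantee survives when such orphans are deleted. Suppose that hits have
unit reward, timestamps are distinct, and the subtree of a block is cleared once
the block has stayed expired for $\delta$ break-even times. We give a minimum cut
whose utility is within $e^{-(1+\delta)}$ per lookup of the optimum, and whose
cost in misses and storage is within a factor $1/(1-e^{-(1+\delta)})$. For every
fixed rational $\delta\geq0$, improving either constant is NP-hard, as is
obtaining any positive fraction of the optimal utility. Hardness holds for
prefixes of one long prompt with a timeout per block. We also find the exact
thresholds when up to $m$ simultaneous requests can share a block. Under
immediate deletion, and also in a store that pins the ancestors of live blocks,
no polynomial-time method has a better worst-case cost ratio than the best single
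timeout unless P${}={}$NP. Finally, in PCR's own model with distinct timestamps,
the worst-case price of ordering the timeouts is exactly $1/e$ per lookup, and so
is the worst-case slack of its local-hit certificate.
\end{abstract}

\section{Introduction}
A prefix cache stores the key--value blocks of earlier prompts so that later
requests can skip part of their prefill. Gupta \cite{pcr} asks how long each
group of blocks should be kept when storage time has a price. His method, PCR,
answers exactly: on any finite trace, the best static timeouts come from one
minimum cut. He also gives a dynamic program for \emph{coherent} timeouts, which
never increase from a block to its descendants, and finds them almost optimal on
public traces.

The exact result depends on a storage rule. Take a prompt $(A,B)$ and let $A$
expire first. In PCR the orphan $B$ stays in memory until its own timer ends.
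Gupta notes that a store which deletes $B$ along with $A$ falls outside the
model, and points to coherent timeouts for that case \cite[Section~8]{pcr}.
Deletion, however, gives unordered timeouts a new use. A pause in the traffic to
$A$ may signal that $B$ will not be needed soon, and a short timeout on $A$ then
frees $B$ early. The timeouts along a path together act as a classifier of idle
periods.

Three questions follow. Can the exact optimizer be extended to stores that delete
orphans, perhaps after a delay? If it cannot, what is the best efficient
guarantee? And how much can the coherent fallback lose? We answer each with
matching bounds, for unit hit rewards and arbitrary nonnegative timeouts.

Measure time in break-even units, so that storing one block for one unit costs as
much as one miss. Let $\delta$ be the cleanup delay, and suppose that at most $m$
simultaneous requests share any block. Define $a>0$, $\theta=\theta(\delta,m)$
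and $\rho=\rho(\delta,m)$ by
\begin{equation}
 a-\delta=m-(m-1)e^{-a/m},\qquad \theta=e^{-a/m},\qquad
 \rho=\frac1{1-\theta}.\label{eq:const}
\end{equation}
For $m=1$ this gives $\theta=e^{-(1+\delta)}$; see Table~\ref{tab:values}.
\emph{Utility} is hits minus storage cost, \emph{loss} is misses plus storage
cost, and $M$ is the number of block lookups. Our contributions are:
\begin{enumerate}
\item A single minimum cut that, for any grouping and any finite delay, comes
within $\theta M$ of the best utility and within a factor $\rho$ of the best loss
(Theorem~\ref{thm:cut}).
\item A matching lower bound. For every fixed rational $\delta\geq0$, integer
$m\geq1$ and small $\eps>0$, it is NP-hard to tell whether the best utility is
zero or at least $(\theta-\eps)M$ (Theorem~\ref{thm:hard}). Prompt length and the
number of groups are part of the input.
\item Two-group examples showing that the price of coherence and the slack of
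PCR's local-hit bound both have worst case exactly $\theta(0,m)$ per lookup
(Theorem~\ref{thm:coh}).
\item The exact loss threshold $\rho(0,m)$ for a store that avoids orphans by
pinning their ancestors. One global timeout attains it (Theorem~\ref{thm:pin}).
\end{enumerate}
The certificate graph extends that of \cite{pcr}. The exponential distributions
in our proofs come from ski rental \cite{kmmo}, and our source of hardness is
agnostic learning of monomials \cite{feldman,fgkp}. What we add is the encoding
of monomials in cleanup events, a truncation argument that bounds the value of
those events, and the proof that the two bounds meet.

\begin{table}[t]
\centering\small
\begin{tabular}{lrrrrr}
\toprule
Cleanup delay $\delta$ & 0 & 1 & 2 & 4 & $\infty$ (PCR)\\
\midrule
Utility error per lookup, $\theta$ & 0.368 & 0.135 & 0.050 & 0.007 & 0\\
Loss ratio, $\rho$ & 1.582 & 1.157 & 1.052 & 1.007 & 1\\
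\bottomrule
\end{tabular}
\caption{Best polynomial-time guarantees for $m=1$, assuming P${}\neq{}$NP.}
\label{tab:values}
\end{table}

\section{Relation to prior work}
\paragraph{The closest timeout formulation.}
PCR \cite{pcr} is the case $\delta=\infty$ of our model, and is solved through
Picard's reduction from maximum closure to minimum cut \cite{picard}. That paper
separates coherent from unrestricted timeouts by an example with utilities $9.56$
and $9.76$. It gives no worst-case value for the gap and no hardness result.
Kareto \cite{kareto} earlier fitted timeouts to prefix subtrees by numerical
optimization. We know of no previous approximation threshold for timeouts under
orphan deletion or ancestor pinning.

\paragraph{Prefix caches with hard capacity.}
RadixAttention keeps its cache prefix-closed by evicting leaves \cite{sglang}.
Zhang \cite{zhang} bounds the price of prefix closure for clairvoyant eviction,
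and shows that it vanishes for unit block costs. Strong NP-hardness is known for
offline caching with recurrent states \cite{premix} and for placing prefixes on
several workers \cite{prefixplace}. Those results concern competition for limited
space. Our store has no capacity limit, and the difficulty comes from applying
one static profile to every idle period.

\paragraph{Ski rental and priced storage.}
Keeping one object through one idle period is a rent-or-buy decision. Karlin,
Manasse, McGeoch and Owicki \cite{kmmo} obtained the optimal randomized ratio
$e/(e-1)$ with an exponentially weighted threshold. Purohit, Svitkina and Kumar
\cite{psk} vary the support of such thresholds to exploit predictions. Caching
with rental costs is studied in \cite{khare}, and the clairvoyant timeout
benchmark appears in \cite{carra}. Online lower bounds reflect ignorance of the
future. Our optimizer sees the whole trace, and $e/(e-1)=\rho(0,1)$ reappears as
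a computational threshold.

\paragraph{Hardness of fitting policies.}
Sharma \cite{sharma} proves hardness of empirical risk minimization for several
other families of configurable algorithms. We rely on the optimal hardness of
maximizing agreements with monomials, due to Feldman \cite{feldman} and Feldman,
Gopalan, Khot and Ponnuswami \cite{fgkp}, and strengthened in \cite{fgrw}. It is
stated in Section~\ref{sec:hard} and used without modification.

\section{Trace model and gap accounting}\label{sec:model}
We use the replay conventions of \cite{pcr}. Blocks form a forest, and a request
is a path from a root together with a rational timestamp in $[0,T]$. Write
$c\preceq b$ if $c$ is $b$ or an ancestor of $b$. Blocks are partitioned into
groups. A \emph{profile} $\tau$ gives each group a nonnegative timeout, and
$\tau_b$ denotes the timeout of the group of $b$.

Initially nothing is resident. Requests with the same timestamp form a batch,
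whose reads all precede its writes. A lookup is a \emph{hit} if its block and all
ancestors of that block are resident. After the reads at time $s$, each requested
block $b$ becomes resident and its timer is reset to cover $(s,s+\tau_b]$. A
trace has \emph{multiplicity at most $m$} if no batch requests any block more
than $m$ times. Distinct timestamps give $m=1$. We consider two storage rules.
\begin{itemize}
\item In the \emph{delay-$\delta$ store}, a block leaves when its timer ends. In
addition, if $c$ is accessed at $s$ and not in $(s,s+\tau_c+\delta]$, a
\emph{cleanup} removes all descendants of $c$ immediately after
$s+\tau_c+\delta$. Thus $\delta=0$ is cascading deletion and $\delta=\infty$ is
PCR.
\item In the \emph{pinning store}, a block is resident exactly while its own
timer or the timer of some descendant is running.
\end{itemize}
Let $H(\tau)$ count hits and let $C(\tau)$ be the total resident time of all
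blocks in $[0,T]$. A storage price $\lambda>0$ is absorbed by taking $1/\lambda$
as the time unit, so a physical delay $d$ corresponds to $\delta=\lambda d$. Put
\[
 U(\tau)=H(\tau)-C(\tau),\qquad L(\tau)=M-U(\tau),\qquad
 U^*=\sup_\tau U(\tau),\qquad L^*=M-U^*.
\]
The zero profile has $U=0$ and $L=M$.

If $b$ is accessed at the distinct times $s_1<\dots<s_k$, its \emph{gaps} are the
intervals $(s_j,s_{j+1}]$ and the \emph{terminal} gap $(s_k,T]$. A gap $I$ has
length $\ell_I$, and $b$ is resident for time $R_I$ within it. The weight $w_I$
of a nonterminal gap is the number of lookups of $b$ at its right endpoint, and
$I$ is a hit if those lookups are hits. The terminal gap counts as a miss, and
its weight is the number of lookups of $b$ at $s_1$, all of which miss. Hence
$1\leq w_I\leq m$ and $\sum_Iw_I=M$. In every store,
\begin{equation}
 U=\sum_I\bigl(w_I\ind\{I\text{ hit}\}-R_I\bigr),\qquad
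 L=\sum_I\bigl(w_I\ind\{I\text{ miss}\}+R_I\bigr).\label{eq:gaps}
\end{equation}
We call the summands the utility and the loss of $I$. Blocks enter only when
accessed, so a hit has $R_I=\ell_I$.

\begin{lemma}[Hits and residency under cleanup]\label{lem:gap}
In the delay-$\delta$ store, a gap $I$ of $b$ satisfies
\begin{equation}
 \min\{\ell_I,\tau_b,\delta\}\leq R_I\leq\min\{\ell_I,\tau_b\}.\label{eq:res}
\end{equation}
A nonterminal gap $I$ is a hit if and only if, for every $c\preceq b$,
\begin{enumerate}[label=(\roman*)]
\item the nonterminal gap of $c$ that ends with $I$ has length at most $\tau_c$;
\item every gap of $c$ inside $I$ has length at most $\tau_c+\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each access to $b$ also accesses every $c\preceq b$, so the gaps of $c$ tile $I$.
Block $c$ causes a cleanup during $I$ exactly when one of these gaps is longer
than $\tau_c+\delta$. That cleanup occurs at least $\delta$ after the start of
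$I$, which gives \eqref{eq:res}. If (i) fails, $c$ is absent at the end of $I$.
If (ii) fails, $b$ is absent. If both hold for all $c\preceq b$, no block on the
path causes a cleanup during $I$, and all timers on the path are running when $I$
ends.
\end{proof}

The constants in \eqref{eq:const} are well defined for finite $\delta$. The
function $a+(m-1)e^{-a/m}$ is strictly increasing on $[0,\infty)$ and reaches
$\delta+m$ at a point of $[\delta+1,\delta+m]$. In particular, $\theta$ and
$\rho$ decrease strictly with $\delta$.

\section{Cleanup certificates and the minimum-cut guarantee}\label{sec:cut}
By Lemma~\ref{lem:gap}, a hit is still a conjunction of lower bounds on timeouts.
What is lost is the separability of storage cost. We therefore count hits exactly
and give no credit for the storage that cleanups free. Define
\[
 \widehat C(\tau)=\sum_b\ \sum_{I\text{ gap of }b}\min\{\ell_I,\tau_b\},\qquad
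 \widehat L(\tau)=M-H(\tau)+\widehat C(\tau),
\]
where $H$ counts hits in the delay-$\delta$ store. By \eqref{eq:res},
$L\leq\widehat L$. To compare the optima in the other direction, we cap all
timeouts at a common random value.

\begin{lemma}[Random cap]\label{lem:cap}
Let $\sigma\in[0,a]$ have distribution function $F(t)=(\rho-1)(e^{t/m}-1)$. Then
\[
 \E\bigl[\min\{\ell,\sigma\}+m\ind\{\sigma<\ell\}\bigr]\leq\rho\ell
 \quad\text{for all }\ell\geq0,\qquad 1+\E\sigma=\rho(1+\delta).
\]
\end{lemma}
\begin{proof}
We have $F(0)=0$, $F(a)=(\rho-1)(1/\theta-1)=1$ and $1-F+mF'=\rho$ on $[0,a]$.
The first expectation is the integral of $1-F+mF'$ over $[0,\min\{\ell,a\}]$, so
it equals $\rho\min\{\ell,a\}$. Taking $\ell=a$ gives $\E\sigma=\rho a-m$.
Equation~\eqref{eq:const} says that $a=1+\delta+(m-1)(1-\theta)$. Therefore
$\rho a=\rho(1+\delta)+m-1$.
\end{proof}

\begin{theorem}[Approximation by one cut]\label{thm:cut}
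For any rational $\delta\geq0$, trace and grouping, a minimizer $\hat\tau$ of
$\widehat L$ can be found in polynomial time by one minimum cut in a graph with
$O(M)$ vertices and $O(M\log M)$ arcs. If the trace has multiplicity at most $m$,
then in the delay-$\delta$ store
\[
 L(\hat\tau)\leq\min\{M,\rho L^*\},\qquad U(\hat\tau)\geq U^*-\theta M.
\]
\end{theorem}
\begin{proof}
\emph{The graph.} Give each group a grid consisting of zero and the positive
values among $\ell_I$ and $\ell_I-\delta$, over the nonterminal gaps of its
blocks. Rounding a profile down to these grids preserves every condition in
Lemma~\ref{lem:gap} and does not increase $\widehat C$. As in \cite{pcr}, create
a threshold node for each positive grid value. It requires the preceding
threshold node, if any, and its weight is minus the increase in that group's term
of $\widehat C$ from the preceding grid value.

For each nonterminal gap $I$ of a block $b$, create a hit node $z_I$ of weight
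$w_I$ and a survival node $v_I$ of weight zero. Node $z_I$ requires $v_I$ and the
threshold $\tau_b\geq\ell_I$. Node $v_I$ requires the threshold
$\tau_b\geq\ell_I-\delta$ when this value is positive. If $b$ has a parent, $z_I$
also requires the hit node of the parent's gap that ends with $I$, and $v_I$
requires $v_J$ for all gaps $J$ of the parent that tile $I$. These gaps are
consecutive. Place a balanced binary tree of zero-weight nodes over the survival
nodes of each block, with each internal node requiring its children. Any
consecutive range is then expressed by $O(\log M)$ arcs, which gives the stated
size.

The thresholds reachable from $z_I$ all hold exactly when (i) and (ii) hold for
every $c\preceq b$. A set closed under prerequisites therefore selects a grid
profile $\tau$, contains $z_I$ only for hits, and has weight at most
$H(\tau)-\widehat C(\tau)$. Conversely, given a grid profile, the nodes whose
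reachable thresholds all hold form a closed set of exactly that weight. A
maximum-weight closed set is found by one minimum cut \cite{picard}.

\emph{The guarantee.} Fix any profile $\tau$ and put
$\tau^\sigma_b=\min\{\tau_b,\sigma\}$. We show that
$\E\widehat L(\tau^\sigma)\leq\rho L(\tau)$, one gap at a time. Let $I$ be a gap
of $b$ with length $\ell$ and weight $w$.

Suppose that $I$ is a hit under $\tau$, so that its loss is $\ell$. All lower
bounds in (i) and (ii) are at most $\ell$. Thus $I$ remains a hit under
$\tau^\sigma$ whenever $\sigma\geq\ell$. Its term in $\widehat L(\tau^\sigma)$ is
at most $\min\{\ell,\sigma\}+m\ind\{\sigma<\ell\}$, whose mean is at most
$\rho\ell$.

Suppose instead that $I$ is a miss, and put $y=\min\{\ell,\tau_b\}$. Its loss
under $\tau$ is at least $w+\min\{y,\delta\}$ by \eqref{eq:res}. Its term in
$\widehat L(\tau^\sigma)$ is at most $w+\min\{y,\sigma\}$. If $y\leq\delta$, the
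latter does not exceed the former. If $y>\delta$, the latter has mean at most
\[
 w+\E\sigma=(w-1)+\rho(1+\delta)\leq\rho(w+\delta).
\]
Summing over gaps gives
$L(\hat\tau)\leq\widehat L(\hat\tau)\leq\E\widehat L(\tau^\sigma)\leq\rho L(\tau)$.
Also $\widehat L(\hat\tau)\leq\widehat L(0)=M$. Finally,
$U^*-U(\hat\tau)=L(\hat\tau)-L^*\leq(1-1/\rho)L(\hat\tau)\leq\theta M$.
\end{proof}

The algorithm is deterministic and does not use $m$; the cap appears only in the
analysis. It finds a profile of positive utility whenever $U^*>\theta M$. The
next section shows that this is the exact boundary of what can be done
efficiently.

\section{The matching lower bound}\label{sec:hard}
\begin{theorem}[Hardness at every finite delay]\label{thm:hard}
Fix a rational $\delta\geq0$, an integer $m\geq1$ and $0<\eps<\theta$. For the
delay-$\delta$ store and traces of multiplicity at most $m$, it is NP-hard to
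distinguish
\[
 U^*\geq(\theta-\eps)M\qquad\text{from}\qquad U^*=0.
\]
This holds when all requests are prefixes of one prompt, each block is its own
group, and all timestamps lie on a uniform grid of polynomially many points.
\end{theorem}

The proof starts from a mixture of idle periods on which no fixed timeout makes a
profit. A profile can profit only by clearing the long periods early while
preserving the others, and we make this an instance of learning a monomial.

\subsection{Monomials and break-even gaps}
The cited hardness result is the following \cite{feldman,fgkp}; see also
\cite[Theorem~1.1]{fgrw}. For every constant $0<\xi<1/4$, given a list of labelled
Boolean vectors, it is NP-hard to distinguish the case in which some conjunction
of literals agrees with at least a $1-\xi$ fraction of the labels from the case
in which every conjunction, including the two constants, agrees with at most a
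$1/2+\xi$ fraction.

Let $\mathcal H$ consist of the constant zero and the monotone monomials
$\prod_{i\in Z}x_i$, $Z\subseteq\{1,\dots,n\}$. For nonempty multisets
$S^+,S^-\subseteq\{0,1\}^n$, let $\alpha(h)$ and $\beta(h)$ be the averages of
$h$ over $S^+$ and $S^-$.

\begin{lemma}[Advantage form]\label{lem:mono}
For each constant $0<\gamma<1$, it is NP-hard to distinguish
\begin{itemize}
\item[] \textsc{Yes}: some monotone monomial $h$ has $\alpha(h)\geq1-\gamma$ and
$\beta(h)\leq\gamma$;
\item[] \textsc{No}: every $h\in\mathcal H$ has $\alpha(h)-\beta(h)\leq\gamma$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $\xi=\gamma/4$. Append the complement of each coordinate, so that
conjunctions become monotone, and split the examples by label. Let $\pi$ be the
fraction of positive labels. If $|\pi-1/2|>\xi$, a constant hypothesis already
decides the instance. Otherwise each label has frequency at least $1/4$, so total
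error at most $\xi$ implies error at most $\gamma$ on each label. Moreover, the
agreement $\pi\alpha+(1-\pi)(1-\beta)$ is within $\xi$ of $(1+\alpha-\beta)/2$.
Agreement at most $1/2+\xi$ therefore implies $\alpha-\beta\leq4\xi$.
\end{proof}

Choose a small constant $\Delta\leq1/2$ for which $1/\Delta$ and $\delta/\Delta$
are integers. From now on, constants in $O(\cdot)$ depend only on $\delta$ and
$m$. Put
\[
 K=\lceil a/\Delta\rceil,\qquad \ab=K\Delta,\qquad D=\ab+1,\qquad r=1-\Delta/m.
\]
We use $K+1$ \emph{types}, each a pair of a length and a weight. For
$1\leq k\leq K$, the \emph{returning} type $(k\Delta,m)$ has probability
$p_k=r^{k-1}\Delta/m$. The \emph{dormant} type $(D,1)$ has the remaining
probability $q=r^K$. The mean weight is $\mu=m(1-q)+q$. By \eqref{eq:const}, as
$\Delta\to0$,
\begin{equation}
 \ab\to a,\qquad q\to\theta,\qquad \mu\to a-\delta,\qquad
 \frac{q(\ab-\delta)}{\mu}\to\theta.\label{eq:limit}
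\end{equation}
Let $N_0$ be a positive multiple of $1/\Delta$ and of the denominators of $q$ and
all $p_k$. A lone block with timeout $t$ has utility
$\varphi_t(\ell,w)=w\ind\{\ell\leq t\}-\min\{\ell,t\}$ on a gap of type
$(\ell,w)$. Write
\[
 X(t)=\sum_{k=1}^Kp_k\,\varphi_t(k\Delta,m),\qquad Y(t)=-q\,\varphi_t(D,1)
\]
for its gain on returning gaps and its deficit on dormant gaps.

\begin{lemma}[Break-even mixture]\label{lem:even}
For all $t\geq0$, $X(t)\leq q\min\{t,\ab\}\leq Y(t)$. For $t\geq\ab$,
$X(t)=q\ab$.
\end{lemma}
\begin{proof}
Let $\ell$ be the length of a random type. For $k\leq K$ and
$s\in[(k-1)\Delta,k\Delta)$, we have $\Pr(\ell>s)=r^{k-1}$. For $t\leq\ab$ and
$j=\lfloor t/\Delta\rfloor$, it follows that
\[
 qt+\sum_kp_k\min\{k\Delta,t\}=\int_0^t\Pr(\ell>s)\,ds
 \geq\Delta\sum_{k\leq j}r^{k-1}=m\sum_{k\leq j}p_k,
\]
with equality at $t=\ab$. This is $X(t)\leq qt$, and $X$ is constant from $\ab$
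onward. Finally, $Y(t)=qt$ for $t<D$ and $Y(t)=q\ab$ for $t\geq D$.
\end{proof}

\subsection{The reduction}
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Put $\kappa=\Delta/3$ and $\gamma=\Delta\kappa/(2\ab)$, and take an instance of
Lemma~\ref{lem:mono}. Put $\eta=\kappa/(2n)$ and $N=N_0|S^+||S^-|$. The prompt is
\[
 (A_1,\dots,A_n,B_1,\dots,B_W).
\]
We call the $A_i$ \emph{controls} and the $B_j$ \emph{payload}. The integers $W$
and $P$ are fixed below.

\emph{The trace.} A preamble requests $A_1$ alone at times $0,2,\dots,2(P-1)$,
and then the whole prompt once at time $2P$. It is followed by $N$ consecutive
\emph{episodes}, in any order, and $T$ is the end of the last one. Each episode
has a type and an example. The returning type of length $k\Delta$ is paired with
each $x\in S^+$ exactly $Np_k/|S^+|$ times. The dormant type is paired with each
$x\in S^-$ exactly $Nq/|S^-|$ times.

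An episode of type $(\ell,w)$ lasts for time $\ell$ and ends with $w$
simultaneous requests for the whole prompt. It is therefore one gap of each
payload block. Its other requests, at offsets from its start, are as follows.
\begin{itemize}
\item If $\ell\leq\delta$, the episode is \emph{short}. Request
$(A_1,\dots,A_n)$ at every multiple of $\kappa$ in $(0,\ell)$.
\item Otherwise it is \emph{long}, and $\ell\geq\delta+3\kappa$. For
$i=1,\dots,n$, request $(A_1,\dots,A_i)$ at offset
\[
 o_i=\delta+\kappa+(2i-x_i)\eta.
\]
Then request $(A_1,\dots,A_n)$ at every multiple of $\kappa$ in
$[\delta+3\kappa,\ell)$.
\end{itemize}
Successive offsets $o_i$ differ by $\eta$, $2\eta$ or $3\eta$, and
$3\eta\leq\kappa+\eta$. Also $\delta+3\kappa-o_n=\kappa+x_n\eta$. Consequently:
\begin{enumerate}[label=(F\arabic*)]
\item the first gap of $A_i$ in a long episode has length $o_i\leq\delta+2\kappa$;
\item every other control gap in an episode has length in $[\eta,\kappa+\eta]$;
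\item the last gap of each control in each episode has length in
$[\kappa,\kappa+\eta]$.
\end{enumerate}
Let $M_c\geq n$ be the number of control lookups in the episodes. It does not
depend on $W$ or $P$. Set
\[
 W=\lceil2M_c/(\Delta\eta)\rceil,\qquad P=\Delta WN.
\]
The trace has polynomial size and multiplicity at most $m$. Its timestamps are
multiples of $\eta$, and $T/\eta$ is polynomial. Since $N\geq1/\Delta$,
\begin{equation}
 P\eta\geq2M_c,\qquad M=P+n+W+M_c+\mu WN=(\mu+O(\Delta))WN.\label{eq:size}
\end{equation}

\emph{The classifier of a profile.} Given any profile, define
\[
 h_\tau(x)=\prod_{i=1}^n\ind\{\tau_{A_i}\geq\kappa+(2i-x_i)\eta\}.
\]
As a function of $x$, the $i$th factor is $0$, $x_i$ or $1$. Hence
$h_\tau\in\mathcal H$. If $h_\tau(x)=0$, then by (F1) a control clears the
payload in every long episode with example $x$, at an offset of at most
$\delta+2\kappa$. If $h_\tau(x)=1$, all control timeouts are at least
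$\kappa+\eta$. By (F1)--(F3), no control then causes a cleanup in an episode with
example $x$, and all controls are resident at its end. No short episode contains
a cleanup, because a cleanup needs a gap longer than $\delta$.

\emph{Completeness.} Let $h=\prod_{i\in Z}x_i$ witness the \textsc{Yes} case. Set
$\tau_{A_i}=\kappa+(2i-1)\eta$ for $i\in Z$ and $\tau_{A_i}=\kappa+2i\eta$
otherwise, so that $h_\tau=h$. Give every payload block timeout $\ab$.

Fix a payload block. A returning episode costs it at most the episode length in
storage, and is a hit when $h(x)=1$. A dormant episode costs it at most
$\delta+2\kappa$ when $h(x)=0$, and at most $\ab$ in any case. Its mean utility
per episode is therefore at least
\[
 X(\ab)-\gamma m-q(\delta+2\kappa)-\gamma\ab\geq q(\ab-\delta)-O(\Delta).
\]
The controls use storage time at most $2\kappa P$ in the preamble and at most
$nND$ afterward. Both terms are $O(\Delta)WN$. By \eqref{eq:size},
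\[
 \frac{U(\tau)}M\geq\frac{q(\ab-\delta)}{\mu}-O(\Delta).
\]
By \eqref{eq:limit}, this is at least $\theta-\eps$ once the constant $\Delta$ is
small enough.

\emph{Soundness.} In the \textsc{No} case, fix any profile and write
$\alpha=\alpha(h_\tau)$ and $\beta=\beta(h_\tau)$. Consider a payload block
$B_j$, and put $t=\min_{j'\leq j}\tau_{B_{j'}}$ and $t_0=\min\{t,\delta\}$. We
claim that its utility in an episode of type $(\ell,w)$ with example $x$ is at
most
\begin{equation}
 \varphi_t(\ell,w)\quad\text{if }h_\tau(x)=1,\qquad
 \varphi_{t_0}(\ell,w)\quad\text{if }h_\tau(x)=0.\label{eq:two}
\end{equation}
If no control causes a cleanup, $B_j$ stays resident for at least
$\min\{\ell,t\}$, and a hit requires $\ell\leq t$. Its utility is then at most
$\varphi_t(\ell,w)$. This covers $h_\tau(x)=1$. It also covers short episodes,
where $\varphi_t(\ell,w)=\varphi_{t_0}(\ell,w)$. In a long episode with
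$h_\tau(x)=0$, the gap is a miss, and \eqref{eq:res} gives residency at least
$t_0$. Since $t_0<\ell$, we have $\varphi_{t_0}(\ell,w)=-t_0$. This proves
\eqref{eq:two}.

Average \eqref{eq:two} over the episodes and apply Lemma~\ref{lem:even}. The mean
utility of $B_j$ is at most
\begin{align*}
 &\alpha X(t)+(1-\alpha)X(t_0)-\beta Y(t)-(1-\beta)Y(t_0)\\
 &\qquad\leq(\alpha-\beta)\,q\,\bigl(\min\{t,\ab\}-\min\{t_0,\ab\}\bigr)
 \leq\gamma\ab.
\end{align*}
The whole payload thus has utility at most $\gamma\ab WN=P\kappa/2$. The control
gaps inside episodes have utility at most $M_c$, and terminal gaps have length
zero. With $u=\tau_{A_1}$, each of the $P$ preamble gaps has utility
$\varphi_u(2,1)\leq-\min\{u,1\}$. Three cases remain.
\begin{itemize}
\item If $u<\eta$, the root misses at every lookup. There are no hits, so
$U\leq0$.
\item If $\eta\leq u<\kappa$, then (F3) excludes all payload hits, and
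$U\leq M_c-P\eta\leq0$.
\item If $u\geq\kappa$, then $U\leq M_c+P\kappa/2-P\kappa\leq0$ by
\eqref{eq:size}.
\end{itemize}
Hence $U^*=0$.
\end{proof}

\begin{corollary}[Exact thresholds]\label{cor:threshold}
Fix a rational $\delta\geq0$ and an integer $m\geq1$, and assume
$\mathrm P\neq\mathrm{NP}$. For the delay-$\delta$ store and multiplicity at most
$m$, the smallest constant loss ratio attainable in polynomial time is $\rho$,
and the smallest constant utility error per lookup is $\theta$. No
polynomial-time algorithm always attains a positive fraction of $U^*$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:cut} attains $\rho$ and $\theta$. For small enough $\eps$, an
algorithm with any of the stronger guarantees would return positive utility on
the first class of traces in Theorem~\ref{thm:hard}. It cannot do so on the
second class, and a replay evaluates its output in polynomial time.
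\end{proof}

Simultaneous requests matter here, although they cause no difficulty for PCR.
With $y=a/m$, equation~\eqref{eq:const} reads
$m(y-1+e^{-y})=\delta+e^{-y}$. For fixed $\delta$ and $m\to\infty$, this forces
$y\to0$ and $my^2/2\to1+\delta$. Thus
\[
 \rho(\delta,m)\sim\sqrt{\frac{m}{2(1+\delta)}}.
\]
If batch sizes are unrestricted, every fixed rational delay therefore rules out
all constant loss ratios unless P${}={}$NP.

\section{Coherent policies, certificates and pinning}\label{sec:coh}
In this section $\theta_0=\theta(0,m)$ and $\rho_0=\rho(0,m)$. The cap of
Lemma~\ref{lem:cap} and the types of Lemma~\ref{lem:even} are those for delay
zero, whichever store is being considered. For $m=1$ we have $\theta_0=1/e$ and
$\rho_0=e/(e-1)$.

A profile is coherent if $\tau_b\leq\tau_c$ whenever $c\preceq b$. No timer then
outlasts the timer of an ancestor \cite[Proposition~4]{pcr}, so all our stores
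behave identically. Let $U^*_{\rm glob}$ and $U^*_{\rm coh}$ be the best
utilities of a single global timeout and of a coherent profile. Let
$U^*_{\rm PCR}$ be the optimum for $\delta=\infty$. Let $U^*_{\rm ind}$ be the
optimum in that store when a lookup is credited whenever its own block is
resident. Gupta certifies coherent profiles through
$U^*_{\rm coh}\leq U^*_{\rm PCR}\leq U^*_{\rm ind}$ \cite[Corollary~5]{pcr}. Here
all nonnegative timeouts are allowed. The first bound below is the classical
ski-rental argument, applied to each gap.

\begin{proposition}[One global timeout]\label{prop:global}
On traces of multiplicity at most $m$, the best global timeout has loss at most
$\rho_0L^*$ in every delay-$\delta$ store, $0\leq\delta\leq\infty$, and in the
pinning store. Moreover, $U^*-U^*_{\rm glob}\leq\theta_0M$ in each of these
stores, and $U^*_{\rm ind}-U^*_{\rm glob}\leq\theta_0M$.
\end{proposition}
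\begin{proof}
Let $L_0$ be the sum of $\min\{\ell_I,w_I\}$ over nonterminal gaps and of $w_I$
over terminal gaps. By \eqref{eq:gaps}, $L_0$ is a lower bound on $L^*$ in every
store, and likewise on $M-U^*_{\rm ind}$. Under the global timeout $\sigma$,
Lemma~\ref{lem:cap} bounds the mean loss of a nonterminal gap by $\rho_0\ell_I$.
It bounds the mean loss of any gap by $w_I+\rho_0-1\leq\rho_0w_I$. The best
global timeout thus has loss $L_1\leq\min\{M,\rho_0L_0\}$, and
$L_1-L_0\leq\theta_0L_1\leq\theta_0M$.
\end{proof}

The best global timeout is found by trying zero and every gap length. Each of the
two inequalities in Gupta's certificate can account for the whole gap that
Proposition~\ref{prop:global} allows.

\begin{theorem}[Price of coherence and certificate slack]\label{thm:coh}
For every integer $m\geq1$ and $\eps>0$, there are two traces, each with two
groups and multiplicity at most $m$, such that
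\begin{enumerate}[label=(\alph*)]
\item on the first, $U^*_{\rm coh}=0$, while $U^*\geq(\theta_0-\eps)M$ in the
delay-$\delta$ store for every $0\leq\delta\leq\infty$;
\item on the second, $U^*_{\rm coh}=U^*_{\rm PCR}=0$, while
$U^*_{\rm ind}\geq(\theta_0-\eps)M$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $N=N_0$, $W=(K+m)/\Delta^2$ and $P=(q+\Delta)WN$. The prompt is
$(A,B_1,\dots,B_W)$. The root has timeout $t$, and the payload shares a timeout
$t'$. Request $A$ at times $0,D,\dots,(P-1)D$ and the whole prompt at time $PD$.
Then run $Np_k$ episodes of length $k\Delta$ for each $k$, each ending with $m$
simultaneous requests for the whole prompt. The window ends with the last
episode. This is trace (b). Trace (a) also requests $A$ at every multiple of
$\Delta$ strictly inside an episode. In both traces the episodes contain at most
$(K+m)N=\Delta^2WN$ root lookups, and $M=(\mu+O(\Delta))WN$.

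Take a coherent profile on trace (a), or any profile on trace (b) with
$\delta=\infty$. If $t<\Delta$, there are no hits. Suppose that $t\geq\Delta$.
Each payload gap of length $\ell$ has utility at most
$\varphi_{\min\{t,t'\}}(\ell,m)$. By Lemma~\ref{lem:even}, the payload earns at
most $qWN\min\{t,\ab\}$. The same lemma bounds the utility of each of the first
$P$ root gaps by $-\min\{t,\ab\}$. Hence
\[
 U\leq(qWN-P)\min\{t,\ab\}+\Delta^2WN\leq0.
\]

Now take $(t,t')=(\Delta,\ab)$. On trace (a), the root never expires during an
episode, so every nonterminal payload gap is a hit for every $\delta$. The
utility is at least
\[
 q\ab WN-P\Delta-N\ab\geq(q\ab-O(\Delta))WN.
\]
On trace (b), the same expression is a lower bound on the local-hit score.
Finally, $q\ab/\mu\to\theta_0$ by \eqref{eq:limit}.
\end{proof}

The best coherent profile therefore has worst-case loss ratio exactly $\rho_0$ at
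every delay. By Corollary~\ref{cor:threshold}, no efficient algorithm improves on
this for $\delta=0$ unless P${}={}$NP. For every positive rational $\delta$, the
cut of Theorem~\ref{thm:cut} has a strictly better guarantee.

\subsection{Pinning ancestors}
Pinning removes orphans without deleting any block early. It nevertheless leads
to the same loss threshold as immediate deletion.

\begin{theorem}[Threshold for pinning]\label{thm:pin}
Fix an integer $m\geq1$. In the pinning store with multiplicity at most $m$, it
is NP-hard to approximate $L^*$ within any constant factor below $\rho_0$, even
when the groups form a star. The best global timeout attains $\rho_0$.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:global}. For hardness, use
Lemma~\ref{lem:mono} with $\gamma=\Delta$. Put $N=N_0|S^+||S^-|$, $W=n/\Delta$
and $\eta=\Delta/(n+1)$. Each listed example $x$ receives its own physical
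blocks: a payload path of $W$ blocks in group $0$ and, for each $i$ with $x_i=0$,
a leaf in group $i$ attached to the end of that path.

A \emph{visit} of weight $w$ at time $s$ makes $w$ requests for the payload at
$s$, one request ending in leaf $i$ at $s+i\eta$ for each leaf present, and one
request for the payload at $s+\Delta$. The \emph{session} of $x$ begins with a
visit of weight one and continues with episodes. An episode of type $(\ell,w)$ is
a silence of length $\ell$ followed by a visit of weight $w$. For $x\in S^-$, the
session has $Np_k/|S^-|$ returning episodes of length $k\Delta$ for each $k$. For
$x\in S^+$, it has $Nq/|S^+|$ dormant episodes. Sessions run in disjoint time
intervals. There are at most $2\Delta N$ sessions and at most $2N$ visits.

Each visit resets every timer in its session. Afterward, unless another visit
intervenes, the payload stays resident for time
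\[
 t(x)=\max\bigl(\{\tau_0\}\cup\{\tau_i+i\eta-\Delta:x_i=0\}\bigr).
\]
Each silence is a payload gap with utility $\varphi_{t(x)}(\ell,w)$. These gaps
have total loss
\begin{equation}
 WN\bigl(\mu-\E_{x\in S^-}X(t(x))+\E_{x\in S^+}Y(t(x))\bigr).\label{eq:pin}
\end{equation}

For each $s\geq0$, the function $h_s(x)=\ind\{t(x)\leq s\}$ is in $\mathcal H$.
It is zero if $\tau_0>s$, and otherwise it is the product of those $x_i$ for
which $\tau_i+i\eta-\Delta>s$. In the \textsc{No} case, Lemma~\ref{lem:even}
gives
\[
 \E_{S^-}X(t(x))-\E_{S^+}Y(t(x))
 \leq q\int_0^{\ab}\bigl(\alpha(h_s)-\beta(h_s)\bigr)\,ds\leq\Delta\ab.
\]
All other gaps have nonnegative loss, so $L^*\geq(\mu-\Delta\ab)WN$.

In the \textsc{Yes} case, let $h=\prod_{i\in Z}x_i$ be the witness. Set
$\tau_0=\Delta$, set $\tau_i=\ab+\Delta$ for $i\in Z$, and set the other timeouts
to zero. Then $t(x)=\Delta$ when $h(x)=1$, and $t(x)\in[\ab,\ab+\Delta]$ when
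$h(x)=0$. Since $\alpha(h)\geq1-\Delta$ and $\beta(h)\leq\Delta$,
expression~\eqref{eq:pin} is at most $(\mu-q\ab+O(\Delta))WN$. Payload gaps
inside visits are hits, with total loss at most $2\Delta WN$. There are at most
$2\Delta WN$ terminal payload gaps and at most $2nN=2\Delta WN$ leaf gaps, each
with loss $O(1)$. Thus $L^*\leq(\mu-q\ab+O(\Delta))WN$. By \eqref{eq:limit}, the
ratio between the two cases tends to $\rho_0$ as $\Delta\to0$.
\end{proof}

\section{Practical use and limitations}
For a store that deletes orphans, Theorem~\ref{thm:cut} supplies a profile whose
hit count is exact and whose storage estimate is conservative. Its proof also
gives the audit bound $L^*\geq\widehat L(\hat\tau)/\rho$. With distinct
timestamps, a delay of four break-even times already certifies a loss within
$0.7\%$ of the optimum. That optimum belongs to the store with the given delay,
so the bound does not say that a longer delay makes a store cheaper.

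All results concern worst-case traces, unit rewards and static profiles, without
capacity limits or service times. We report no experiments. The examples are
consistent with the largest coherence gap measured in \cite{pcr}, which is
$3.09\times10^{-5}$ per training lookup on a fixed grid. They show that so small
a gap cannot be deduced from the model alone. The hardness proofs use unbounded
prompt lengths and numbers of groups, and do not determine the thresholds when
these are bounded. The upper bounds let the algorithm choose any nonnegative
timeouts, and are not claimed for a prescribed coarse grid. Other cleanup rules,
such as periodic sweeps, would need a separate analysis.

\section{Conclusion}
Unless P${}={}$NP, exact polynomial-time fitting of prefix-cache timeouts does
not extend to orphan cleanup after any fixed rational delay. The minimum-cut
method does extend: once its certificates account for cleanups, it attains the
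best possible loss ratio and additive error at each such delay and each bound on
multiplicity. For distinct timestamps the ratio falls from $e/(e-1)$ under
immediate deletion to $1$ in PCR. The same constant $e/(e-1)$ is the threshold
for ancestor pinning and the worst-case loss ratio of coherent timeouts.

{\small
\begin{thebibliography}{15}
\bibitem{carra}
D.~Carra, G.~Neglia, and P.~Michiardi.
Elastic provisioning of cloud caches: a cost-aware TTL approach.
arXiv:1802.04696, 2018.

\bibitem{feldman}
V.~Feldman.
Optimal hardness results for maximizing agreements with monomials.
ECCC Report TR06-032, 2006.

\bibitem{fgkp}
V.~Feldman, P.~Gopalan, S.~Khot, and A.~K. Ponnuswami.
On agnostic learning of parities, monomials, and halfspaces.
\emph{SIAM Journal on Computing}, 39(2):606--645, 2009.

\bibitem{fgrw}
V.~Feldman, V.~Guruswami, P.~Raghavendra, and Y.~Wu.
Agnostic learning of monomials by halfspaces is hard.
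\emph{SIAM Journal on Computing}, 41(6):1558--1590, 2012. arXiv:1012.0729.

\bibitem{pcr}
S.~Gupta.
Exact memory-time optimization for prefix-cached language model serving.
arXiv:2610.02766, 2026.

\bibitem{kmmo}
A.~R. Karlin, M.~S. Manasse, L.~A. McGeoch, and S.~Owicki.
Competitive randomized algorithms for nonuniform problems.
\emph{Algorithmica}, 11(6):542--571, 1994.

\bibitem{khare}
M.~Khare and N.~E. Young.
Caching with rental cost and zapping.
arXiv:1208.2724, 2012.

\bibitem{premix}
Y.~Pan, Y.~Wu, K.~Zhu, et al.
Premix: Towards optimal caching for hybrid LLM serving.
arXiv:2612.17776, 2026.

\bibitem{picard}
J.-C. Picard.
Maximal closure of a graph and applications to combinatorial problems.
\emph{Management Science}, 22(11):1268--1272, 1976.

\bibitem{psk}
M.~Purohit, Z.~Svitkina, and R.~Kumar.
Improving online algorithms via ML predictions.
In \emph{Advances in Neural Information Processing Systems}, 2018.

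\bibitem{sharma}
D.~Sharma.
Computational complexity of data-driven configuration for integer programming,
clustering, and learning algorithms.
arXiv:2611.41887, 2026.

\bibitem{prefixplace}
Z.~Wang and R.~Buyya.
PrefixPlace: Provable prefix key-value placement for large language model serving
under heterogeneous compute and transfer costs.
arXiv:2608.01655, 2026.

\bibitem{zhang}
Y.~Zhang.
The convexity law of prefix caching: The price of prefix-closure,
throughput-tail-latency tradeoffs, and competitive eviction.
arXiv:2612.43476.

\bibitem{sglang}
L.~Zheng, L.~Yin, Z.~Xie, et al.
SGLang: Efficient execution of structured language model programs.
arXiv:2312.07104, 2024.

\bibitem{kareto}
X.~Zheng, Z.~Wang, R.~Ma, et al.
Adaptive multi-objective tiered storage configuration for KV cache in LLM service.
arXiv:2603.08739, 2026.
\end{thebibliography}}
\end{document}
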